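# On Linear Images of Pure Cones

Claude

*Autonomous unpublished manuscript*

A proper cone is pure if all its critical pairs are antipodal or, equivalently, if it has constant width. We ask which linear images of a pure cone are again pure. In every dimension $n\ge3$, and with no smoothness assumption, we prove that a pure cone other than a revolution cone is locally rigid: its pure images under linear maps near the identity are congruent to it. Hence only ellipsoidal cones have uncountably many noncongruent pure linear images. Global rigidity fails. Any two distinct angles in $(0,\pi)$ are the maximum angles of two linearly isomorphic nonellipsoidal pure cones, and some nonellipsoidal cone has infinitely many noncongruent self-dual linear images.

*Keywords:* Convex cone, pure cone, constant width, maximum angle, self-dual cone, ellipsoidal cone, rigidity.

*2020 Mathematics Subject Classification:* 52A20, 52A55.

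## 1. Introduction

Throughout, $E$ is a Euclidean space of dimension $n\ge3$ with unit sphere $S_E$. A cone is proper if it is closed, convex, pointed and solid, and $\mathbb P(E)$ is the set of such cones. For $K\in\mathbb P(E)$, we write $K^*$ for the dual cone, $\Sigma_K:=\mathrm{bd}(K)\cap S_E$, and
$$\theta_{\max}(K):=\max_{u,v\in K\cap S_E}\arccos\langle u,v\rangle .$$
A pair attaining this maximum is *antipodal*. Two distinct unit vectors $u,v\in K$ form a *critical pair* if
$$v-\langle u,v\rangle u\in K^*,\qquad u-\langle u,v\rangle v\in K^*. \tag{1}$$
Following Iusem and Seeger [6], one calls $K$ *pure* if every critical pair is antipodal. We say that $K$ is *$\theta$-pure* if, in addition, $\theta_{\max}(K)=\theta$. For instance, the revolution cone
$$\mathrm{Rev}(y,\phi):=\{x\in E:\langle y,x\rangle\ge\|x\|\cos\phi\},\qquad y\in S_E,\quad 0<\phi<\pi/2,$$
is $2\phi$-pure. Seeger and Torki [11] showed that the pure cones are exactly the cones of constant width. The next proposition collects what we need from their Theorems 1.8 and 1.10, Corollary 1.9 and Proposition 2.6.

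**Proposition 1.1.** (Seeger and Torki [11]) *Let $K\in\mathbb P(E)$ and $0<\theta<\pi$.*

(a) *$K$ is $\theta$-pure if and only if $K^*$ is $(\pi-\theta)$-pure. It is $(\pi/2)$-pure if and only if it is self-dual.*

(b) *If $K$ is $\theta$-pure, then $\max_{v\in K\cap S_E}\arccos\langle u,v\rangle=\theta$ for all $u\in\Sigma_K$.*

(c) *If $K$ is $\theta$-pure and $u\in K$, $\nu\in K^*$ are orthogonal unit vectors, then $\{u,\ (\cos\theta)u+(\sin\theta)\nu\}$ is an antipodal pair of $K$.*

All the characterizations in [11] refer to a fixed inner product. How much of that inner product does a pure cone determine? Changing the inner product amounts to replacing $K$ by a *linear image* $AK$ with $A\in\mathrm{GL}(E)$. Two cones are *congruent* if one is an orthogonal image of the other.

**Definition 1.2.** The *purity spectrum* of $K\in\mathbb P(E)$ is
$$\Theta(K):=\{\theta\in(0,\pi): AK\text{ is $\theta$-pure for some }A\in \mathrm{GL}(E)\}.$$

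An ellipsoidal cone, that is, a linear image of a revolution cone, has $\Theta(K)=(0,\pi)$. A polyhedral cone has $\Theta(K)\subseteq\{\pi/2\}$. This follows from Proposition 1.1(a) and the strict convexity of spherical bodies of constant width less than $\pi/2$, cf. Lassak [8, Theorem 25].

Whether $\pi/2\in\Theta(K)$ is the known question of self-duality for some inner product. It is treated by Ito and Lourenço [5] for $p$-cones and by Gouveia and Lourenço [4] for polyhedral cones. In that setting two admissible inner products differ by a linear automorphism of the cone. No such reduction is available for other angles, and we know of no earlier study of that case.

The closest analogue is the planar equireciprocal problem. A point is equireciprocal for a convex figure if the polar figure with respect to that point has constant width. Two such points therefore give a special pair of projectively equivalent figures of constant width. Falconer [3] proved that a $C^2$ convex curve with two equireciprocal points is an ellipse, whereas other curves occur if smoothness is dropped.

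### 1.1. Scope of this work

A revolution cone can be opened continuously by linear maps while staying pure. Our main result says that no other pure cone can change its shape in this way.

**Theorem 1.3.** *Let $K\in\mathbb P(E)$ be pure and not a revolution cone. There is a neighborhood $U$ of the identity in $\mathrm{GL}(E)$ such that, whenever $A\in U$ and $AK$ is pure:*

(a) *$AK$ is congruent to $K$.*

(b) *If $K$ is not self-dual, then $A$ is a multiple of an orthogonal map.*

The nonnegative orthant shows that (b) needs its hypothesis. As a consequence we obtain a characterization of ellipsoidal cones.

**Theorem 1.4.** *For $K\in\mathbb P(E)$, the following are equivalent:*

$\mathfrak c_0$. *$K$ is ellipsoidal.*

$\mathfrak c_1$. *$\Theta(K)=(0,\pi)$.*

$\mathfrak c_2$. *$\Theta(K)$ is uncountable.*

$\mathfrak c_3$. *$K$ has uncountably many pairwise noncongruent pure linear images.*

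Falconer's theorem suggests that two angles should already force a $C^2$ cone to be ellipsoidal. They do not, whichever two are chosen.

**Theorem 1.5.** *For any distinct $\theta_1,\theta_2\in(0,\pi)$, there is a nonellipsoidal $K\in\mathbb P(E)$, with boundary of class $C^2$ away from the origin, such that $\{\theta_1,\theta_2\}\subseteq\Theta(K)$.*

Finally, "uncountably many" cannot be weakened to "infinitely many" in $\mathfrak c_3$.

**Theorem 1.6.** *There is a nonellipsoidal $K\in\mathbb P(E)$ with infinitely many pairwise noncongruent self-dual linear images.*

Section 2 sets up a differential calculus on pure cones. Section 3 studies the changes of inner product that preserve purity to first order, and Section 4 excludes analytic deformations that change the angle. Section 5 proves Theorems 1.3 and 1.4. Sections 6 and 7 contain the two constructions.

## 2. On the normal pairs of a pure cone

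The set of *normal pairs* of $K$ is
$$\mathcal N=\mathcal N(K):=\{(u,\nu)\in\Sigma_K\times\Sigma_{K^*}:\langle u,\nu\rangle=0\}.$$
On the manifold of all orthonormal pairs, consider the involution
$$\iota_\theta(u,\nu):=(v,\eta),\qquad v=(\cos\theta)u+(\sin\theta)\nu,\qquad \eta=(\sin\theta)u-(\cos\theta)\nu .$$

**Lemma 2.1.** *$K\in\mathbb P(E)$ is $\theta$-pure if and only if $\iota_\theta$ maps $\mathcal N(K)$ into itself.*

**Proof.** Necessity follows from Proposition 1.1(c) and (1). Conversely, a critical pair with angle $\phi$ gives a normal pair $z$ such that $(v',\eta'):=\iota_\phi z$ is normal. If $(v,\eta):=\iota_\theta z$ is also normal, then
$$0\le\langle v',\eta\rangle=\sin(\theta-\phi),\qquad 0\le\langle v,\eta'\rangle=\sin(\phi-\theta).$$
Hence $\phi=\theta$. □

Let $K$ be $\theta_0$-pure with $\theta_0\le\pi/2$. Put $C:=\cos(\theta_0/2)$ and $S:=\sin(\theta_0/2)$. To $z=(u,\nu)\in\mathcal N$ we attach $(v,\eta):=\iota_{\theta_0}z$ and
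$$m:=Cu+S\nu,\qquad w:=Su-C\nu,\qquad a:=\frac{m+w}{\sqrt2},\qquad b:=\frac{m-w}{\sqrt2}.$$
Then
$$u=Cm+Sw,\qquad v=Cm-Sw,\qquad \nu=Sm-Cw,\qquad \eta=Sm+Cw. \tag{2}$$
We call $m$ the *midpoint* of $z$. The map $\iota_{\theta_0}$ fixes $m$, reverses $w$, and exchanges $a$ and $b$. All these vectors lie in the plane $\Pi:=\operatorname{span}\{u,\nu\}$. Let $P$ be the orthogonal projection onto $\Pi^\perp$. Primed letters refer to a second pair $z'$.

**Definition 2.2.** A cone $K$ is *rounded* if it is $\theta_0$-pure with $\theta_0\le\pi/2$ and, for some $c>0$,
$$\langle a,b'\rangle\ge c\,\|a-a'\|^2\quad\text{for all }z,z'\in\mathcal N. \tag{3}$$

**Lemma 2.3.** *A $\theta_0$-pure cone with $\theta_0<\pi/2$ is rounded. So is a self-dual cone $K$ with $\Theta(K)\neq\{\pi/2\}$.*

**Proof.** Let $\theta_0<\pi/2$ and $k:=S/C<1$. Put $x:=1-\langle m,m'\rangle$, $y:=1-\langle w,w'\rangle$ and $d:=\langle m,w'\rangle-\langle w,m'\rangle$. By (2), the inequality $\langle u,v'\rangle\ge\cos\theta_0$ reads $d\le ky-x/k$. Hence
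$$2\langle a,b'\rangle=y-x-d\ge(1-k)(x+y)\ge\tfrac12(1-k)\|a-a'\|^2 .$$

Now let $K$ be self-dual, so that $(a,b)=(u,\nu)$. Since $(AK)^*=A^{-\top}K$, the hypothesis provides an image $AK$ that is $\phi$-pure with $\phi<\pi/2$. Its normal pairs satisfy $\langle u,v'\rangle\ge\cos\phi$, that is,
$$\langle u,\nu'\rangle\ge\tfrac12(\cot\phi)\|u-u'\|^2 .$$
These pairs are the normalizations of $(Au,A^{-\top}\nu)$ with $(u,\nu)\in\mathcal N(K)$, and $u\mapsto Au/\|Au\|$ is bi-Lipschitz on $S_E$. So the same inequality holds for $K$ with another constant. □

Below, "almost every" refers to $(n-2)$-dimensional Hausdorff measure. A Lipschitz function that is constant on a measurable set has zero differential almost everywhere on that set, cf. [2]. This is the sense in which we differentiate identities valid on subsets of $\mathcal N$.

**Lemma 2.4.** *Let $K$ be rounded.*

(a) *There is $\tau<1$ such that $\|m-m'\|\le\tau\|w-w'\|$ on $\mathcal N$. The maps $z\mapsto\nu$ and $z\mapsto\eta$ are bi-Lipschitz from $\mathcal N$ onto $\Sigma_{K^*}$. Every midpoint is interior to $K$.*

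(b) *At almost every $z$, the tangent vectors of $\mathcal N$ are $(\delta m,\delta w)=(\mu x,x)$ with $x\in\Pi^\perp$, where $\mu$ is a symmetric operator on $\Pi^\perp$ and $\|\mu\|\le\tau$.*

(c) *Let $\mathcal N_+$ be the set of points as in* (b) *at which $C\mu+SI$ is invertible. The map $z\mapsto u$ sends every subset of full measure of $\mathcal N_+$ onto a subset of full measure of $\Sigma_K$.*

**Proof.** (a) Applying (3) after $\iota_{\theta_0}$ gives $\langle b,a'\rangle\ge c\|b-b'\|^2$. Therefore
$$\|w-w'\|^2-\|m-m'\|^2=2\langle a,b'\rangle+2\langle b,a'\rangle\ge2c\left(\|m-m'\|^2+\|w-w'\|^2\right), \tag{4}$$
which yields $\tau$. By (2), $\|\nu-\nu'\|\ge(C-S\tau)\|w-w'\|$. The map $z\mapsto\nu$ is onto by the supporting hyperplane theorem, and $\eta=\nu\circ\iota_{\theta_0}$. If some $\nu'\in\Sigma_{K^*}$ were orthogonal to $m$, then $(u,\nu')$ and $(v,\nu')$ would both be normal pairs, contradicting injectivity.

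(b) By (a), $\mathcal N$ is a Lipschitz manifold of dimension $n-2$. By (4), the nonnegative numbers $\langle a,b'\rangle$ and $\langle b,a'\rangle$ are $O(\|z-z'\|^2)$. Hence $\delta a,\delta b\in\Pi^\perp$, and the tangent space is the graph of an operator $\mu$ with $\|\mu\|\le\tau$. The form $\langle w,dm\rangle$ vanishes almost everywhere, and so does its distributional derivative $\sum_i dw_i\wedge dm_i$. Thus $\mu$ is symmetric.

(c) The map is Lipschitz and onto, and $\delta u=(C\mu+SI)x$. Apply the area formula. □

## 3. On flexes

In this section $K$ is rounded. Let $\mathrm{Sym}_0$ be the space of traceless symmetric operators on $E$.

**Definition 3.1.** An operator $H\in\mathrm{Sym}_0$ is a *flex* of $K$ if
$$\langle Hm,m\rangle-\langle Hw,w\rangle=2\langle Ha,b\rangle$$
is constant on $\mathcal N$. The constant is denoted by $\kappa(H)$, and the linear space of flexes by $W$.

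Lemma 5.1 will show that flexes are the changes of inner product that preserve purity to first order.

**Lemma 3.2.** *For $H\in W$, the set $\mathcal N$ is invariant under the flow*
$$\dot m=PHw,\qquad\dot w=PHm. \tag{5}$$

**Proof.** System (5) defines a smooth vector field $X$ on the compact manifold of orthonormal pairs. Differentiating the flex identity gives
$$\mu PHm=PHw \tag{6}$$
almost everywhere. So $X$ is tangent to $\mathcal N$ outside a null set.

By Lemma 2.4(a), $\mathcal N$ has local bi-Lipschitz charts that are restrictions of smooth maps. In such a chart, $X$ projects to a Lipschitz vector field, whose flow preserves null sets. By Fubini's theorem, almost every trajectory of that field spends zero time in the exceptional set, and therefore lifts to a trajectory of $X$ in $\mathcal N$. By continuity, every trajectory does. □

The next criterion is how revolution cones will be recognized.

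**Proposition 3.3.** *Let $H$ be a nonzero flex of a rounded cone $K$. If $\langle Hw,w\rangle$ takes only countably many values on a subset of full measure of $\mathcal N_+$, then $K$ is a revolution cone.*

**Proof.** *Step 1.* Fix $\alpha\in\mathbb R$ and put $\kappa:=\kappa(H)$, $L:=H-\alpha I$ and $Z:=\{z\in\mathcal N:\langle Lw,w\rangle=0\}$. We claim that almost every $z\in Z$ satisfies one of the following.

(I) The quadratic form of $L$ vanishes on $m^\perp$.

(II) $H$ has an eigenvalue of multiplicity $n-1$, and its remaining eigenline lies in $\Pi$.

Put $\beta:=\langle Lm,w\rangle$ and $y:=PLm$, so that $Lm=\kappa m+\beta w+y$ on $Z$. Differentiating $\langle Lw,w\rangle=0$ gives $PLw=0$, that is, $Lw=\beta m$. Differentiating again and using (6), we find that
$$Lw=\beta m,\qquad PL|_{\Pi^\perp}=\beta\mu,\qquad \mu y=0 \tag{7}$$
on a subset $Z'$ of full measure of $Z$. Let $N(m)$ be the norm of the quadratic form of $L$ on $m^\perp$. By (7), $N(m)\le|\beta|$ on $Z'$.

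Suppose that $z\in Z'$ and $y\ne0$. By (7) and the symmetry of $L$, the operator $L$ maps $\operatorname{span}\{w,y\}$ into $\mathbb Rm$. Put $g:=\beta w+y$. The solution of (5) starting at $z$ then has constant $m$, while $w(t)$ moves in $\operatorname{span}\{w,y\}$ according to $\dot w=g-\langle g,w\rangle w$. By Lemma 3.2 this solution stays in $Z$. Moreover,
$$\dot\beta=\|g\|^2-\beta^2,\qquad|\beta(0)|<\|g\|,$$
so $\beta(t)$ vanishes at some real time. The flow maps are bi-Lipschitz. Hence, for almost every such $z$, we have $z(t)\in Z'$ for all rational $t$. It follows that $N(m)\le\inf_t|\beta(t)|=0$, which is (I).

Now consider the points of $Z'$ with $y=0$. If $\beta=0$, then (I) holds. Where $\beta\neq0$, differentiating $Lm=\kappa m+\beta w$ and using (7) gives
$$\beta\mu^2=\kappa\mu+\beta I$$
almost everywhere. The roots of this quadratic have product $-1$, and $\|\mu\|<1$. So $\mu=\mu_0I$ is scalar. The plane $\Pi$ is invariant under $L$, and the eigenvalues there are the two distinct roots of $\lambda^2=\kappa\lambda+\beta^2$. On $\Pi^\perp$, the operator $L$ is multiplication by $\beta\mu_0$, which is one of these roots. This is (II).

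By the countability hypothesis, (I) or (II) holds at almost every point of $\mathcal N_+$, with $\alpha=\langle Hw,w\rangle$.

*Step 2.* Suppose that $H$ has an eigenvalue of multiplicity $n-1$, and let $e$ be a unit vector on the remaining eigenline. If (I) holds, testing it on $\{m,e\}^\perp$ shows that $\alpha$ is the multiple eigenvalue, and then $m=\pm e$. So $e\in\Pi$ almost everywhere on $\mathcal N_+$.

Tangent vectors of $\Sigma_K$ at $u$ are orthogonal to $u$ and $\nu$. By Lemma 2.4(c), the function $\langle e,\cdot\rangle$ has zero differential almost everywhere on the connected Lipschitz manifold $\Sigma_K$. It is therefore constant, and $K$ is a revolution cone.

*Step 3.* Otherwise (I) holds almost everywhere on $\mathcal N_+$. It implies $-n\alpha=\operatorname{tr}L=\kappa$, so $L$ is one fixed nonzero operator. A nonzero quadratic form vanishes on at most two hyperplanes. By Lemma 2.4(c) and compactness, there are midpoints $m_1,m_2$, possibly equal, such that each $u\in\Sigma_K$ belongs to a normal pair with midpoint $m_1$ or $m_2$.

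Let $u\in\Sigma_K$ be nearest to $m_1$. The spherical cap centered at $m_1$ with $u$ on its boundary lies in $K$. Thus $u$ belongs to only one normal pair, and $m_1\in\Pi$. If the midpoint of this pair is $m_1$, then $K\supseteq\mathrm{Rev}(m_1,\theta_0/2)$, and equality follows from $\theta_{\max}(K)=\theta_0$. If not, then $m_2\ne m_1$ and $m_2$ is the midpoint of the arc $K\cap S_E\cap\operatorname{span}\{m_1,m_2\}$.

The same alternative holds with the indices exchanged. Since an arc has only one midpoint, $K$ is a revolution cone. □

Flexes with $\kappa(H)=0$ meet an obstruction of second order. For an orthonormal basis $\{x,y\}$ of $\Pi$, set
$$\begin{aligned}Q_H(z)&:=\frac{d^2}{dt^2}\Big|_{t=0}\|e^{tH}x\|\,\|e^{-tH}y\|\\&=2\|PHx\|^2+2\|PHy\|^2+\big(\langle Hx,x\rangle-\langle Hy,y\rangle\big)^2+4\langle Hx,y\rangle^2 .\end{aligned}$$
The last expression does not depend on the basis. Let $V\subset C(\mathcal N)$ be the finite-dimensional space of functions $z\mapsto c+\langle Ba,b\rangle$ with $c\in\mathbb R$ and $B\in\mathrm{Sym}_0$.

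**Proposition 3.4.** *Let $K$ be rounded and not a revolution cone. If $H$ is a nonzero flex with $\kappa(H)=0$, then $\kappa$ vanishes on all of $W$, and $Q_H\notin V$.*

**Proof.** Rescale $H$ and add a multiple of $I$, so that its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n=-1$. This preserves the identity $\langle Ha,b\rangle=0$, and only rescales $Q_H$ and the time in (5). Use coordinates in an orthonormal eigenbasis $e_1,\dots,e_n$. The flow (5) on $\mathcal N$ is
$$a(t)=\frac{e^{tH}a}{\|e^{tH}a\|},\qquad b(t)=\frac{e^{-tH}b}{\|e^{-tH}b\|}.$$

For each $e\in S_E$, the set $\{z:\langle a,e\rangle=0\}$ is null. Indeed, differentiation gives $e\perp(\mu+I)\Pi^\perp=\Pi^\perp$, and hence $b=\pm e$, almost everywhere on this set. But $z\mapsto b$ is injective by Lemma 2.4(a). The same holds with $a$ and $b$ exchanged. Thus the vectors $a$ span $E$, and almost every $z$ is *generic*, meaning that no coordinate of $a$ or $b$ is zero.

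Fix a generic $z'$. Applying (3) to $z(t)$ and $z'(t)$, we get
$$c\,\|e^{tH}a\wedge e^{tH}a'\|^2\le\frac{\|e^{tH}a\|\,\|e^{tH}a'\|^2}{\|e^{-tH}b'\|}=O(e^{2|t|}).$$
By linearity, $\|e^{tH}e_j\wedge e^{tH}a'\|=O(e^{|t|})$ for every $j$. If $1<j<n$, the left side is at least a positive multiple of $e^{\lambda_jt+|t|}$. Letting $t\to\pm\infty$ gives $\lambda_j=0$.

Now let $z$ be generic. The identity $\langle Ha,b\rangle=0$ reads $a_1b_1=a_nb_n$. With $Y:=e^{2t}$, we therefore have
$$Y\|e^{tH}a\|^2=a_1^2Y^2+\gamma Y+a_n^2,\qquad Y\|e^{-tH}b\|^2=k\,(a_1^2Y^2+\gamma'Y+a_n^2)$$
for some $k>0$ and $\gamma,\gamma'\ge0$. Suppose that the product of these quadratics has no simple root. Then they share a root, or each has a double root. In both cases $\gamma=\gamma'$. So $\|e^{tH}a\|/\|e^{-tH}b\|$ is constant, and
$$2\langle Hw,w\rangle=\langle Ha,a\rangle+\langle Hb,b\rangle=0 .$$
By Proposition 3.3, this cannot happen for all generic $z$.

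Hence, for some $z$, the square of $r(t):=\|e^{tH}a\|\,\|e^{-tH}b\|$ has a simple complex zero $t_0$. The continuation of $r$ has a square-root branch point at $t_0$, where $r''$ is unbounded. So neither $r$ nor any function $r''-cr$ extends to an entire function. On the other hand,
$$r(t)\,Q_H(z(t))=r''(t),\qquad r(t)\langle Ba(t),b(t)\rangle=\langle Be^{tH}a,e^{-tH}b\rangle,$$
and the last function is entire for every $B$. Thus $\langle Ba,b\rangle$ cannot be a nonzero constant on $\mathcal N$, and $Q_H\notin V$. □

## 4. On analytic deformations

We keep assuming that $K$ is rounded. For an invertible symmetric matrix $G$ and $z=(u,\nu)\in\mathcal N$, put
$$p_z:=\langle Gu,u\rangle,\qquad q_z:=\langle G^{-1}\nu,\nu\rangle .$$
When $G$ is complex, the inner product is extended bilinearly.

**Lemma 4.1.** *Let $G(\zeta)$ be a holomorphic family of invertible complex symmetric matrices on a disc. Almost every $z\in\mathcal N_+$ has the following property: if $p_zq_z$ is the square of a holomorphic function that is not identically zero, then $p_z$ and $q_z$ have the same zeros, with the same multiplicities.*

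**Proof.** For $k\ge2$, let $Z_k$ be the set of $(z,\zeta)$ such that $p_z$ has a zero of order exactly $k$ at $\zeta$. Near a point of $Z_k$, the equation $\partial_\zeta^{k-1}p_z=0$ has a unique solution $\zeta(z)$, which depends smoothly on $u$. Countably many such graphs cover $Z_k$.

On the set where $(z,\zeta(z))\in Z_k$, differentiate the identities $\partial_\zeta^jp_z(\zeta(z))=0$ for $j\le k-2$. The terms containing $\delta\zeta$ vanish, and we get $\partial_\zeta^j\langle Gu,\delta u\rangle=0$. So, for almost every $z$, the function $\langle Gu,\delta u\rangle$ vanishes to order at least $k-1$ at each zero of $p_z$ of order $k\ge2$. The same holds for $q_z$ and $\langle G^{-1}\nu,\delta\nu\rangle$.

Take such a point $z$ in $\mathcal N_+$. Both $\delta u=(C\mu+SI)x$ and $\delta\nu=(S\mu-CI)x$ range over all of $\Pi^\perp$. Let $k$ and $l$ be the orders of $p_z$ and $q_z$ at a point of the disc, say $\zeta=0$. If $k\ge2$, then
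$$Gu=f\nu+e,\qquad f:=\langle Gu,\nu\rangle,\qquad e:=p_zu+PGu=O(\zeta^{k-1}).$$
Here $f(0)\ne0$ because $G$ is invertible. Since $\langle e,u\rangle=p_z$,
$$f^2q_z=\langle G^{-1}(Gu-e),Gu-e\rangle=-p_z+O(\zeta^{2k-2}).$$
Thus $k=2$ implies $l\ge2$, and $k\ge3$ implies $l=k$. The symmetric statements also hold, so $k=l$ whenever $\max\{k,l\}\ge2$. In the remaining case, $k=l$ because $k+l$ is even. □

Let $\mathcal M$ be the manifold of pairs $s=(G,\theta)$, where $G$ is real and positive definite, $\det G=1$, and $0<\theta<\pi$. Put $\rho_z:=\sqrt{p_zq_z}$. For a tangent vector $\dot s=(\dot G,\dot\theta)$, define $\omega_s(\dot s)\in C(\mathcal N)$ by
$$\omega_s(\dot s)(z):=\dot\theta+\sin\theta\cos\theta\,\frac{\dot\rho_z}{\rho_z}+\sin^2\theta\,\frac{\langle G^{-1}\dot Gu,\nu\rangle}{\rho_z}. \tag{8}$$
At $s_0:=(I,\theta_0)$ this becomes
$$\omega_{s_0}(H,\dot\theta)=\dot\theta+(\sin\theta_0)\langle Ha,b\rangle. \tag{9}$$

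We shall use a result of Rosenlicht [9]: on an irreducible complex algebraic variety, the group of nowhere vanishing regular functions modulo constants is finitely generated.

**Proposition 4.2.** *Let $K$ be rounded. Suppose that an analytic curve $s(t)$ in $\mathcal M$ satisfies $s(0)=s_0$, $\dot\theta(0)\ne0$, and $\omega_{s(t)}(\dot s(t))=0$ for all $t$. Then $K$ is a revolution cone.*

**Proof.** By (9), $H:=\dot G(0)$ is a nonzero flex. On an interval where $\theta(t)\neq\pi/2$, the hypothesis reads
$$\frac{d}{dt}(\rho_z\tan\theta)=-\tan^2\theta\,\langle G^{-1}\dot Gu,\nu\rangle .$$
The right side is bilinear in $(u,\nu)$. Integrating, we see that the functions $t\mapsto\rho_z$, for $z\in\mathcal N$, span a finite-dimensional space. By analyticity, this holds on the whole interval of definition.

These functions and the entries of $G(t)$ and $G(t)^{-1}$ therefore generate a finitely generated $\mathbb C$-algebra without zero divisors. It is the coordinate ring of an irreducible affine variety. Let $\mathcal Y$ be the smooth locus of that variety. On $\mathcal Y$, the matrix $G$ is regular, symmetric and invertible, and $p_zq_z=\rho_z^2$ with $\rho_z$ regular.

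Choose a countable holomorphic atlas of $\mathcal Y$ and, in each chart, all affine discs with rational data. If two nonzero regular functions have different divisors, then their restrictions to one of these discs are nonzero and have different divisors. It suffices to take a small disc crossing, transversally and at a general point, a component along which the orders differ.

Applying Lemma 4.1 to these countably many discs shows that $p_z/q_z$ is regular and nowhere zero on $\mathcal Y$ for almost every $z\in\mathcal N_+$. As a function of $t$, this quotient equals $1$ at $t=0$. By Rosenlicht's result, only countably many quotients occur. Their derivatives at $t=0$ are
$$\langle Hu,u\rangle+\langle H\nu,\nu\rangle=2\langle Hw,w\rangle+\kappa(H).$$
Proposition 3.3 completes the proof. □

## 5. Local rigidity

We now link $\omega$ to purity. Let $K$ be rounded, and let $\angle_{G^{-1}}$ denote angles for the inner product $\langle G^{-1}\cdot,\cdot\rangle$. For $s=(G,\theta)\in\mathcal M$ and $z\in\mathcal N$, define the *width defect*
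$$\Psi_s(z):=\pi-\theta-\max_{\nu'\in K^*\cap S_E}\angle_{G^{-1}}(\eta(z),\nu').$$
If $G^{1/2}K$ is $\theta$-pure, then $\Psi_s=0$ by Proposition 1.1(a),(b). In particular, $\Psi_{s_0}=0$.

**Lemma 5.1.** *Along a smooth path $s(t)$ near $s_0$, the function $t\mapsto\Psi_{s(t)}(z)$ is Lipschitz and, for almost every $t$,*
$$\frac{d}{dt}\Psi_{s}(z)=-\omega_{s}(\dot s)(z')+O\big(\|\dot s\|\,|\Psi_s(z)|\big). \tag{10}$$
*Here $z'=z'(s,z)\in\mathcal N$ tends to $z$ as $s\to s_0$. This convergence and the error bound are uniform in $z$.*

**Proof.** Let $\nu'$ be a maximizer and $\pi-\phi$ the maximum, so that $\phi=\theta+\Psi_s(z)$. Then $\phi\to\theta_0$ uniformly as $s\to s_0$. Let $\tilde\eta$ and $\tilde\nu$ be the normalizations of $G^{-1/2}\eta(z)$ and $G^{-1/2}\nu'$. The optimality condition is $\tilde\eta+(\cos\phi)\tilde\nu\in G^{1/2}K$. Hence
$$\tilde\eta=(\sin\phi)\tilde u-(\cos\phi)\tilde\nu, \tag{11}$$
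where $\tilde u$ is the normalization of $G^{1/2}u'$ for a normal pair $z'=(u',\nu')$. By (11), $\eta(z')-\eta(z)\to0$ uniformly. Lemma 2.4(a) gives $z'-z\to0$ uniformly.

A maximum of uniformly Lipschitz functions is Lipschitz. Where it is differentiable, its derivative can be computed with the maximizer held fixed. With $B:=G^{-1/2}\dot GG^{-1/2}$, this gives
$$(\sin\phi)\dot\phi=-\langle B\tilde\eta,\tilde\nu\rangle-\tfrac12(\cos\phi)\big(\langle B\tilde\eta,\tilde\eta\rangle+\langle B\tilde\nu,\tilde\nu\rangle\big).$$
Substituting (11), we obtain
$$\dot\phi=-\sin^2\phi\,\langle B\tilde u,\tilde\nu\rangle-\tfrac12\sin\phi\cos\phi\,\big(\langle B\tilde u,\tilde u\rangle-\langle B\tilde\nu,\tilde\nu\rangle\big).$$
Thus $\dot\phi-\dot\theta=-\omega_{(G,\phi)}(\dot G,\dot\theta)(z')$. Replacing $\phi$ by $\theta$ in the subscript produces the error term in (10). □

**Proposition 5.2.** *Let $K$ be rounded and not a revolution cone. If $s=(G,\theta)$ is close enough to $s_0$ and $G^{1/2}K$ is $\theta$-pure, then $\theta=\theta_0$. If moreover $\theta_0<\pi/2$, then $G=I$.*

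**Proof.** Identify a neighborhood of $s_0$ with a neighborhood of $0$ in $\mathrm{Sym}_0\times\mathbb R$ through $(H,x)\mapsto(e^H,\theta_0+x)$. By (9), $\omega_{s_0}$ has range $V$ and kernel
$$T_0=\{(H,-\tfrac12\kappa(H)\sin\theta_0):H\in W\}.$$
Let $T_1$ be a complement of $T_0$. Call the situation *exceptional* if $\theta_0=\pi/2$ and $\kappa$ vanishes on $W$.

*Step 1.* We construct an analytic map $\gamma$ from a neighborhood of $0$ in $T_0$ to $\mathcal M$, with $\gamma(0)=s_0$, whose differential at $0$ is the inclusion. Outside the exceptional situation, it will satisfy
$$\omega_{\gamma(ty)}\Big(\frac d{dt}\gamma(ty)\Big)=t^jR_y+O(t^{j+1}) \tag{12}$$
uniformly for unit vectors $y\in T_0$. Here $j\ge1$, and $R_y\in C(\mathcal N)\setminus V$ depends continuously on $y$. In the exceptional situation, the left side of (12) will vanish.

Suppose first that $\kappa$ vanishes on $W$. Put $\gamma(H,0):=(e^H,\theta_0)$. Along $G=e^{tH}$, the operator $G^{-1}\dot G=H$ is constant, and (8) vanishes at $t=0$. So the left side of (12) equals
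$$\sin\theta_0\cos\theta_0\,\frac{\dot\rho_z(t)-\dot\rho_z(0)}{\rho_z(t)}=\sin\theta_0\cos\theta_0\Big(\frac t4Q_H(z)+O(t^2)\Big).$$
This is zero if $\theta_0=\pi/2$. Otherwise Proposition 3.4 gives (12) with $j=1$.

Suppose now that $\kappa$ is not identically zero on $W$. By Proposition 3.4, it is injective on $W$. So $T_0$ is a line, spanned by a vector with $\dot\theta\neq0$. Choose $z_1,\dots,z_d\in\mathcal N$, with $d=\dim V$, such that no nonzero function in $V$ vanishes at all of them. The equations $\omega_s(\dot s)(z_i)=0$ define an analytic line field near $s_0$, equal to $T_0$ at $s_0$. Let $\gamma$ parametrize its integral curve through $s_0$.

The left side of (12) is now an analytic function of $t$ with values in $C(\mathcal N)$. It vanishes at $t=0$ but, by Proposition 4.2, not identically. Its first nonzero Taylor coefficient vanishes at every $z_i$, and therefore lies outside $V$. This proves (12).

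*Step 2.* Let $s$ be as in the statement. By the inverse function theorem, $s=\gamma(ty)+e$ with $t\ge0$ small, $y\in T_0$ a unit vector, and $e\in T_1$ small. If $T_0=\{0\}$, the terms involving $t$ below are absent.

Integrate (10) along the segment from $s$ to $\gamma(ty)$. Since $\Psi_s=0$, Gronwall's inequality gives $\Psi=O(\|e\|)$ on this segment. Hence, in $C(\mathcal N)$ and as $s\to s_0$,
$$\Psi_{\gamma(ty)}=\omega_{s_0}(e)+o(\|e\|).$$

In the exceptional situation, (10) and Gronwall's inequality along $\gamma$ give $\Psi_{\gamma(ty)}=0$. Since $\omega_{s_0}$ is injective on $T_1$, we get $e=0$, and so $\theta=\theta_0$.

Otherwise, integrating (10) along $\gamma$ and using (12) gives
$$\Psi_{\gamma(ty)}=-\frac{t^{j+1}}{j+1}R_y+o(t^{j+1}).$$
Consequently,
$$\frac{t^{j+1}}{j+1}R_y+\omega_{s_0}(e)=o\big(t^{j+1}+\|e\|\big).$$
The functions $R_y$ form a compact set disjoint from $V$, and $\omega_{s_0}:T_1\to V$ is an isomorphism. So the left side has norm at least a fixed positive multiple of $t^{j+1}+\|e\|$. Therefore $s=s_0$. □

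**Proof of Theorem 1.3.** Let $K$ be $\theta_0$-pure, and let $G$ be the positive multiple of $A^\top A$ with determinant one. Then $AK$ is congruent to $G^{1/2}K$. If $\theta_0<\pi/2$, Lemma 2.3 and Proposition 5.2 give $G=I$. If $\theta_0>\pi/2$, apply the same argument to $K^*$ and $A^{-\top}$.

Let $K$ be self-dual. Every pure image $AK$ with $A$ near $I$ is then self-dual. This is trivial if $\Theta(K)=\{\pi/2\}$, and otherwise follows from Lemma 2.3 and Proposition 5.2. Hence $G^{1/2}K=G^{-1/2}K$, so $G$ belongs to the closed group of linear automorphisms of $K$. By the closed subgroup theorem, $\log G$ lies in the Lie algebra of that group when $G$ is near $I$. Thus $G^{1/2}K=K$. □

**Proof of Theorem 1.4.** All revolution cones are linearly isomorphic, so $\mathfrak c_0\Rightarrow\mathfrak c_1\Rightarrow\mathfrak c_2\Rightarrow\mathfrak c_3$. If $K$ is not ellipsoidal, then Theorem 1.3 applies to each of its pure linear images. The congruence class of $AK$ is therefore locally constant on the second countable space $\{A\in\mathrm{GL}(E):AK\text{ is pure}\}$. Hence $\mathfrak c_3$ fails. □

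## 6. On cones that are pure for two angles

We prove Theorem 1.5 by propagating one arc with two involutions. Iterating a pair of involutions is a familiar device in the equireciprocal and equichordal problems, cf. [3, 10]. The difficulty here is to keep the resulting curve convex. We tune one inner product so that the curvature is trapped near an attracting fixed point.

**Proof of Theorem 1.5.** Assume $\theta_1>\theta_2$. Put $\tau_i:=\tan(\theta_i/2)$ and $c:=\cos\theta_2-\cos\theta_1>0$. We first work in $\mathbb R^3$, with coordinates $(x_0,x_1,x_2)$, and represent cones by their sections with the plane $x_0=1$.

*Step 1: two involutions.* A map $A\in\mathrm{GL}(\mathbb R^3)$ acts on orthonormal pairs by normalizing $(Au,A^{-\top}\nu)$, and it sends $\mathcal N(K)$ to $\mathcal N(AK)$. Call a curve of pairs *Legendrian* if $\langle\nu,du\rangle=0$ along it. Linear maps preserve this property. So does $\iota_\theta$, because $\langle\eta,dv\rangle=-\langle\nu,du\rangle$.

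A pair with $u_0>0$ is a point of the plane together with a cooriented line through it. It has coordinates $(t,h,h')$ if the line has outer normal $(\cos t,\sin t)$ and the point is
$$h(\cos t,\sin t)+h'(-\sin t,\cos t).$$
Legendrian curves with $dt\ne0$ are then the graphs $(t,h(t),h'(t))$ of support functions. We identify convex arcs with these graphs. The tangent direction of such a graph is recorded by its curvature $1+\delta=1/(h+h'')$.

Let $B\ne I$ be a hyperbolic rotation of the $(x_0,x_1)$-plane. It preserves the unit circle and fixes $(\pm1,0)$. Choose it so that $(1,0)$ is attracting for $B^{-1}$. For small $\varepsilon\ge0$, let
$$A_1:=\operatorname{diag}(1,\tau_1,\tau_1\sqrt{1+\varepsilon}),\qquad A_2:=\operatorname{diag}(1,\tau_2,\tau_2)B .$$
The map $A_i$ sends the cone over the ellipse $\mathcal E_i$ to a revolution cone with maximum angle $\theta_i$, where
$$\mathcal E_1:\ x_1^2+(1+\varepsilon)x_2^2=1,\qquad\mathcal E_2:\ x_1^2+x_2^2=1 .$$
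The reflection $J:x_2\mapsto-x_2$ commutes with $A_i$ and $\iota_{\theta_i}$. Put
$$\sigma_i:=JA_i^{-1}\iota_{\theta_i}A_i,\qquad T_\varepsilon:=\sigma_2\sigma_1 .$$
Each $\sigma_i$ is an involution that reverses the upper half of $\mathcal E_i$ and exchanges its ends $z_+:=(0,1,0)$ and $z_-:=(\pi,1,0)$. It has one fixed point on this half, at $t=t_i$, where $0<t_2<t_1=\pi/2$. On the circle, $T_0$ acts as $B^{-2}$.

*Step 2: the fixed point $z_+$.* The map $\iota_\theta$ sends a spherical circle of radius $r$ to the concentric circle of radius $\theta-r$. Relative to a circle of radius $\theta/2$, their geodesic curvatures are
$$1+\delta=\tan(\theta/2)\cot r,\qquad 1+\delta'=\tan(\theta/2)\cot(\theta-r).$$
Eliminating $r$ gives
$$\delta'=-\frac{\delta}{1+(1+\cos\theta)\delta}. \tag{13}$$
Central projection and projective maps preserve the ratio of the curvatures of two tangent curves. So (13), with $\theta=\theta_2$, describes the action of $\sigma_2$ on curvatures at $z_\pm$. For $\sigma_1$, it applies with $\theta=\theta_1$ after dividing curvatures by $1+\varepsilon$, which is the curvature of $\mathcal E_1$ at $z_\pm$. Thus $T_\varepsilon$ acts on $\delta$ at $z_+$ by a Möbius map
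$$M_\varepsilon(\delta)=\delta-2\varepsilon+c\delta^2+O(\varepsilon^2+\varepsilon|\delta|+|\delta|^3). \tag{14}$$

Let $\lambda\in(0,1)$ be the multiplier of $T_0$ at $z_+$ along the circle. Since $M_0'(0)=1$, both eigenvalues of $dT_0(z_+)$ on the invariant plane $dh=0$ equal $\lambda$. The transversal curve $t=h'=0$ is also invariant. Its multiplier is $\lambda^2$: each map $\iota_{\theta_i}$ contributes $-1$, while $B$ at $z_-$ and $B^{-1}$ at $z_+$ each contribute $\lambda$. So, in a suitable norm, the maps $T_\varepsilon$ are uniform contractions on a fixed neighborhood of their common fixed point $z_+$.

*Step 3: the curve.* Using a fixed cutoff function, choose a smooth support function on $[t_2,t_1]$ that describes $\mathcal E_2$ near $t_2$, describes $\mathcal E_1$ near $t_1$, and is $1+O(\varepsilon)$ in the $C^2$ norm. Let $\Gamma_0$ be its graph, and set
$$\Gamma_1:=\Gamma_0\cup\sigma_2\Gamma_0,\qquad\Gamma_+:=\bigcup_{j\ge0}T_\varepsilon^j\Gamma_1,\qquad\Gamma:=\Gamma_+\cup\sigma_1\Gamma_+ .$$
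Then $\Gamma$ is the orbit of $\Gamma_0$ under the group generated by $\sigma_1$ and $\sigma_2$. Near each junction, it is a diffeomorphic image of an arc of $\mathcal E_1$ or $\mathcal E_2$. So $\Gamma$ is a smooth immersed Legendrian curve.

Take $z_0\in\Gamma_1$. Let $z_j:=T_\varepsilon^jz_0$, and let $1+\delta_j$ be the curvature of $T^j_\varepsilon\Gamma_1$ at $z_j$. We have $\delta_0=O(\varepsilon)$. Also, $z_0$ is within $O(\varepsilon)$ of a point $\bar z_0$ in a fixed compact arc of the open upper semicircle. Put $\bar z_j:=T_0^j\bar z_0$.

Both orbits enter the neighborhood of Step 2 after a bounded number of steps. There, $T_\varepsilon z-T_0z=O(\varepsilon\|z-z_+\|)$. Hence, for some $\chi<1$ and uniformly in $z_0$,
$$\bar z_j-z_+=O(\chi^j),\qquad z_j-\bar z_j=O(\varepsilon\chi^j).$$
While $\delta_j$ is small, $\delta_{j+1}=\Phi(\varepsilon,z_j,\delta_j)$ for a smooth function $\Phi$. This function satisfies $\Phi(\varepsilon,z_+,\cdot)=M_\varepsilon$, and $\Phi(0,z,0)=0$ for $z$ on the circle. Replacing $z_j$ first by $\bar z_j$ and then by $z_+$, we obtain
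$$\delta_{j+1}=M_\varepsilon(\delta_j)+O\big(\chi^j(\varepsilon+|\delta_j|)\big). \tag{15}$$

*Step 4: convexity.* Let $\varepsilon>0$ be small. Put $d:=\sqrt{2\varepsilon/c}$ and $\Delta:=[-2d,d/2]$. As long as $|\delta_j|\le2d$, relations (14) and (15) give
$$|\delta_{j+1}|\le(1+O(\chi^j))|\delta_j|+O(\varepsilon),$$
and so $\delta_j=O((j+1)\varepsilon)$. Hence $\delta_j\in\Delta$ for $j\le j_0:=\lceil\varepsilon^{-1/4}\rceil$.

For $j\ge j_0$, the error in (15) is $o(\varepsilon)$ whenever $\delta_j\in\Delta$. The map $M_\varepsilon$ is increasing on $\Delta$, and
$$M_\varepsilon(-2d)=-2d+6\varepsilon+o(\varepsilon),\qquad M_\varepsilon(d/2)=d/2-\tfrac32\varepsilon+o(\varepsilon).$$
So $\delta_j\in\Delta$ for all $j$. Since the Möbius map $M_\varepsilon$ sends $\Delta$ into its interior, it is a strict contraction for the Hilbert metric of a slightly larger interval. The errors in (15) tend to zero as $j\to\infty$, so $\delta_j$ converges to the fixed point, uniformly in $z_0$.

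It follows that $\Gamma$ has curvature $1+O(\sqrt\varepsilon)$ everywhere, tends to $z_\pm$ at its ends, and has a limiting curvature at each end. In particular, $dt\ne0$ along $\Gamma$, so $\Gamma$ is the graph of a function $h$ on $(0,\pi)$. The even $2\pi$-periodic extension of $h$ is $C^2$ and satisfies $h+h''>0$. It is the support function of a convex figure with $C^2$ boundary.

Let $K_3$ be the cone over this figure. The set $\mathcal N(K_3)=\Gamma\cup J\Gamma\cup\{z_\pm\}$ is invariant under $J$, $\sigma_1$ and $\sigma_2$. By Lemma 2.1, $A_iK_3$ is $\theta_i$-pure. The figure is not an ellipse, because its boundary contains arcs of two different ellipses.

*Step 5: higher dimensions.* Put
$$K:=\{(x_0,x_1,x')\in\mathbb R^2\times\mathbb R^{n-2}:(x_0,x_1,\|x'\|)\in K_3\},$$
and let $A_i$ act on $x'$ as it acts on $x_2$. This proper cone is nonellipsoidal, and its boundary is $C^2$ away from the origin. Its normal pairs are exactly those of the copies of $K_3$ in the subspaces $\mathbb R^2\times\mathbb Re$, with $e$ a unit vector of $\mathbb R^{n-2}$. Lemma 2.1 again shows that $A_iK$ is $\theta_i$-pure. □

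## 7. A cone with infinitely many self-dual images

Self-dual cones are plentiful, cf. Barker and Foran [1]. To obtain infinitely many in one linear equivalence class, we alter the Lorentz cone along the orbit of a group built by Klein's ping-pong argument.

**Proof of Theorem 1.6.** Let $[x,y]:=x_0y_0-x_1y_1-\dots-x_{n-1}y_{n-1}$ on $\mathbb R^n$, and write $X^\circ:=\{y:[x,y]\ge0\text{ for all }x\in X\}$. The Lorentz cone $\mathcal L$ satisfies $\mathcal L^\circ=\mathcal L$, and its interior rays form hyperbolic space. If $[e,e]=-1$, then
$$D(e):=\{x\in\mathcal L\setminus\{0\}:[x,e]\le0\}$$
is a closed hyperbolic half-space together with its ideal boundary. If $D(e)$ and $D(e')$ are disjoint, then $[e,e']$ is the hyperbolic cosine of their distance, and so is positive.

Choose half-spaces $D_i=D(e_i)$, $i\ge0$, with hyperbolic distances $\operatorname{dist}(D_i,D_j)\ge\max\{i,j\}$ for $i\ne j$. Sufficiently small caps around the points of an infinite discrete subset of the ideal boundary will do. For $i\ge1$, choose $p_i\in\mathcal L$ with $[p_i,p_i]=1$ and $[p_i,e_i]=0$. The point reflection $r_ix:=2[x,p_i]p_i-x$ maps the complement of $D_i$ into $D_i$.

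A nonempty reduced word $g=r_{i_1}\cdots r_{i_k}$ therefore maps $D_0$ into $D_{i_1}$. Hence the half-spaces $gD_0$, over all reduced words $g$, are pairwise disjoint. Each of them lies in $\bigcup_{j\ne i}D_j$ or in the image of this union under $r_i$. So each is at distance at least $i$ from $p_i$.

Let $F_+$ and $F_-$ consist of the vectors $ge_0$ with $g$ of even and odd length, respectively. Put
$$K:=\operatorname{cl}(\mathcal L+\operatorname{cone}F_+)\cap F_-^\circ .$$
This cone contains the hyperbolic ball of radius $i$ about each $p_i$. Since $r_i$ exchanges $F_+$ and $F_-$,
$$r_iK=\operatorname{cl}(\mathcal L+\operatorname{cone}F_-)\cap F_+^\circ,\qquad K^\circ=\operatorname{cl}\big((\mathcal L\cap F_+^\circ)+\operatorname{cone}F_-\big).$$

We claim that these two cones coincide. The inclusion $K^\circ\subseteq r_iK$ follows from $F_-\subseteq F_+^\circ$. For the converse, it suffices to consider an interior point of $r_iK$. Write it as $\ell+y$ with $\ell\in\mathcal L$ and $y\in\operatorname{cone}F_-$. By transferring a multiple of $y$ to $\ell$, we may assume that $y=0$ or that $\ell+ty\notin\mathcal L$ for all small $t>0$.

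If $y=0$ or $\ell=0$, the point lies in $K^\circ$. Otherwise $[\ell,y]\le0$, so $\ell\in D(e)$ for some $e\in F_-$. Disjointness of the half-spaces gives $\ell\in F_+^\circ$, and the claim follows.

Thus $K$ is self-dual for each of the positive definite forms $[x,r_iy]$. In particular, it is proper. It is not ellipsoidal, because its boundary contains the $(n-1)$-dimensional convex set $\{x\in\mathcal L:[x,e]=0\}$ for $e\in F_-$.

Let $A_i$ be a Lorentz transformation sending $p_i$ to $(1,0,\dots,0)$. Then $A_iK$ is self-dual for the standard inner product and contains a revolution cone of half-aperture $\arctan(\tanh i)$. Suppose that the cones $A_iK$ fall into finitely many congruence classes. By compactness, one of them contains some $\mathrm{Rev}(y,\pi/4)$. Both cones being self-dual, they are equal. This contradicts the fact that $K$ is not ellipsoidal. □

## 8. By way of conclusion

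For a nonellipsoidal proper cone in dimension at least three, we have proved the following.

- The inner products that make it pure but not self-dual are isolated up to scale.
- Its pure linear images form at most countably many congruence classes, and a countably infinite number can occur.
- Its purity spectrum is at most countable, and can contain any two prescribed angles.

The bound on the number of congruence classes is thus sharp. We do not know whether the bound on the number of angles is. In particular, we leave open whether the purity spectrum of a nonellipsoidal cone can contain three angles.
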